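# Stale Models Stabilize and Accelerate Federated Min-Max Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sageflow averages models of every staleness $s$ with weights discounted by $s^{-\lambda}$, and its convergence bound counts staleness as an error. We ask whether stale models can improve on fresh ones, and which exponent is then best. On monotone problems, which include convex-concave min-max training, averaging only fresh gradient steps can diverge. We show that the same rule converges on every Lipschitz monotone problem if the standard deviation of the weighted staleness exceeds its mean. If it is below the mean, the rule diverges on a bilinear game. We also determine the worst-case last-iterate rate up to constants. The best exponent is $\lambda=2$, with residual $\Theta(\log^2T/T)$, against $\Theta(T^{-1/2})$ for extragradient. An integral test describes exactly which rates other staleness profiles can reach.

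## 1 Introduction

A federated server has to decide what to do with models that arrive late. Sageflow, due to Park, Han, Choi and Moon [1], groups them by staleness and averages the group representatives with power-law weights. As in FedAsync [2], it averages whole models, so a late contribution pulls the server back toward an earlier point.

In [1, Theorem 1] this pull appears as an error term, which is reduced by raising $\lambda$. A finite $\lambda$ is recommended because it keeps the data of slow devices in use. For minimization this view is natural: on a convex quadratic, with exact gradients and a small learning rate, stale models only slow the method down (Section 2.2).

Many federated objectives are games, such as training against a worst-case mixture of clients [3]. There, gradient steps can spiral outward, and a pull toward the past can point inward. This suggests a question. *Can the stale models in Sageflow make training converge, or converge faster, and which $\lambda$ is best?*

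**Main contributions.** We answer this for the deterministic form of the rule, on all Lipschitz monotone operators, linear or not.

- We find a **sharp threshold**. The rule converges when the coefficient of variation of the staleness is above one, and it can diverge when that coefficient is below one.
- We prove **matching last-iterate upper and lower bounds**. The rate is best at $\lambda=2$, and convergence is lost beyond $\lambda^*\approx3.35$.
- We give an **integral test** for general profiles. A rate $\ell(T)/T$ is attainable exactly when $\sum_T 1/(T\ell(T))<\infty$.

**Related works.** All rates below concern the residual $|V(w_T)|$. Work on delayed min-max optimization treats delay as a cost. It can destabilize extragradient [4], and a fixed lag multiplies the optimal round complexity [5]. In minimization, stale gradients are known to act as momentum [6].

Several methods stabilize games through a deliberate pull toward the past. They include Lookahead [7, 8, 9], dissipative descent-ascent [10], anchored descent-ascent [11] and moving references [12]. To our knowledge, no guarantee faster than $T^{-1/2}$ on the whole monotone class was known for a method made only of plain gradient steps and convex averages. Extragradient and optimistic gradient have that rate [13, 14], and stationary methods with finite memory cannot improve on it [15]. The rule studied here passes this barrier with a constant learning rate and one fixed profile, because its memory is unbounded. Anchoring combined with extragradient reaches the optimal rate $1/T$ [16]. Our rule misses it by logarithmic factors, and Theorem 3 shows that such a loss is unavoidable.

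The recursion is a mean-value iteration in the sense of Mann [17]. Its continuous-time relatives are Volterra and fractional evolution equations, whose damping effect is classical [18, 19, 20]. Our proof borrows frequency-domain inequalities [21], auxiliary evaluation points as in [14], and Nash's method of deriving decay from interpolation [22].

## 2 Staleness-Aware Averaging for Min-Max Problems

We seek a zero of an operator $V:\mathbb R^d\to\mathbb R^d$, the data-weighted average of the devices' operators. For $\min_x\max_yF(x,y)$ it is $V=(\nabla_xF,-\nabla_yF)$. We write $|\cdot|$ for the Euclidean norm.

### 2.1 The Recursion

To isolate staleness, we take the aggregation rule [1, Eq. (3)] with one exact local step, time-average coefficient $\gamma=1$ and no adversaries. The group of staleness $s\ge1$ has data mass $M_s$ and average operator $V$. Fresh models have $s=1$. The **staleness profile** is the probability distribution $p_s\propto M_ss^{-\lambda}$, and $P_t=p_1+\dots+p_t$.

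**Algorithm 1.** Given $w_0$ and a learning rate $\eta$, compute

$$v_t=w_t-\eta V(w_t)\quad(t\ge0),\qquad w_t=\frac1{P_t}\sum_{s=1}^tp_sv_{t-s}\quad(t\ge1).\tag{1}$$

The recursion has two readings.

1. It models a large population whose delays are independent of its data. If $M_s\propto s^{-\lambda_0}$, the profile has exponent $\lambda+\lambda_0$.
2. It is exact for any finite, heterogeneous population with full synchronous participation, if the server stores each round's average $v_t$ and reuses it as a stale group. Then $M_s\equiv1$.

### 2.2 The Lineage of a Model

The **lineage** of $w_T$ is the Markov chain that starts at $T$, jumps from $t$ to $t-s$ with probability $p_s/P_t$, and stops at $0$. Let $N_T$ be its number of jumps. For linear $V$, induction gives

$$w_T=\mathbb E\,(I-\eta V)^{N_T}w_0.\tag{2}$$

Since $N_T\le T$, staleness slows every eigendirection with eigenvalue in $[0,1/\eta]$.

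Now take the game $F(x,y)=(\theta/\eta)xy$ and write $w=x+iy$. One step multiplies $w$ by $1+i\theta$. Heuristically,

$$|\mathbb E(1+i\theta)^{N_T}|\approx\exp\!\big(\tfrac12\theta^2(\mathbb EN_T-\operatorname{Var}N_T)\big).$$

Each step expands the model, while lineages of different lengths cancel in phase. The next section shows that this linear picture gives the correct threshold for all monotone operators.

## 3 Convergence Analysis

**Assumption 1.** *$V$ is $L$-Lipschitz and monotone, meaning $(V(w)-V(w'))\cdot(w-w')\ge0$ for all $w,w'$. It has a zero $w^*$ with $|w_0-w^*|\le D$.*

**Assumption 2.** *$p_1>0$, and for some $\alpha>1$ the sequence $s^\alpha p_s$ is eventually nonincreasing.*

The second condition in Assumption 2 holds for bounded, geometric and summable power-law profiles.

**Definition 1.** *Let $S$ have law $p$. For real $h\ge1$ and $j=1,2$, set*

$$\kappa_j(h)=\mathbb E\min(S/h,1)^j,\qquad \mu(h)=h\kappa_1(h)=\mathbb E\min(S,h).$$

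*Let $h_T\in[1,T]$ be the solution of $\kappa_2(h_T)=\kappa_1(T)$, and put $R_T=\mu(T)/h_T$. Let $\mathrm{Res}_T$ be the supremum of $|V(w_T)|$ over all dimensions and all instances satisfying Assumption 1.*

The solution $h_T$ exists and is unique because $\kappa_2$ is continuous, decreases strictly from $1$, and is at most $\kappa_1$.

**Theorem 1.** *Suppose Assumption 2 holds and $\mathbb ES<\infty$.*

*(a) Let $\operatorname{Var}S>(\mathbb ES)^2$, where the variance may be infinite. There are $\varepsilon_0,c,C>0$, depending only on $p$, such that for $0<\eta\le\varepsilon_0/L$,*

$$c\,\frac D\eta R_T\le\mathrm{Res}_T\le C\,\frac D\eta R_T.\tag{3}$$

*The upper bound holds for all $T\ge1$, and the lower bound for all sufficiently large $T$.*

*(b) Let $\operatorname{Var}S<(\mathbb ES)^2$. For every $\eta>0$ there is a bilinear game on $\mathbb R^2$, satisfying Assumption 1, on which $\limsup_T|w_T|^{1/T}>1$.*

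With finite variance, $R_T\asymp T^{-1/2}$. For example, the rule diverges when all models are fresh. Now move one tenth of the weight to staleness $10$, so that $\operatorname{Var}S=7.29>3.61=(\mathbb ES)^2$. The rule then converges on every Lipschitz monotone problem at the rate of extragradient.

All proofs are in the Supplementary Material.

## 4 Impact of the Staleness Profile

Let $\lambda^*\approx3.35$ be the unique root in $(3,\infty)$ of $\zeta(\lambda)\zeta(\lambda-2)=2\zeta(\lambda-1)^2$, where $\zeta$ is the Riemann zeta function.

**Theorem 2.** *Let $p_s\propto s^{-\lambda}$. For $1<\lambda<\lambda^*$ the conclusion of Theorem 1(a) holds, with the rates below. For $\lambda>\lambda^*$ the conclusion of Theorem 1(b) holds.*

| Exponent | Order of $R_T$ |
|---|---|
| $1<\lambda<2$ | $T^{-(\lambda-1)}$ |
| $\lambda=2$ | $\log^2T/T$ |
| $2<\lambda<3$ | $T^{-1/(\lambda-1)}$ |
| $\lambda=3$ | $(T\log T)^{-1/2}$ |
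| $3<\lambda<\lambda^*$ | $T^{-1/2}$ |

Every $\lambda\in(3/2,3]$ gives a faster rate than extragradient. Below $2$, lineages contain too few gradient steps. Above $2$, their lengths are too concentrated to cancel slow rotations.

Other profiles improve on $\lambda=2$ only slightly.

**Theorem 3.** *Let $\ell$ be nondecreasing with $1\le\ell(T)\le T$. Some profile satisfying Assumption 2 and some $\eta>0$ achieve $\mathrm{Res}_T=O(\ell(T)/T)$ if and only if*

$$\sum_{T\ge1}\frac1{T\ell(T)}<\infty.$$

*In that case $p_s\propto1/(s^2\ell(s))$ achieves it.*

Thus the rate $\log T(\log\log T)^2/T$ is attainable, and the rate $\log T/T$ is not.

## 5 Conclusion

Averaging stale models damps the rotations that make games hard. A sufficiently variable profile gives convergence, and an inverse-square profile gives the optimal first-order rate up to $\log^2T$.

These results concern the deterministic recursion (1), and the constants are not optimized. They do not cover sampling noise, randomly fluctuating groups, several local steps or corrupted representatives. The boundary case $\operatorname{Var}S=(\mathbb ES)^2$ and nonsummable weights are also left open.

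## References

[1] J. Park, D.-J. Han, M. Choi, J. Moon. Sageflow: Robust federated learning against both stragglers and adversaries. NeurIPS, 2021.

[2] C. Xie, S. Koyejo, I. Gupta. Asynchronous federated optimization. arXiv:1903.03934.

[3] M. Mohri, G. Sivek, A. T. Suresh. Agnostic federated learning. ICML, 2019.

[4] A. Adibi, A. Mitra, H. Hassani. Min-max optimization under delays. ACC, 2024.

[5] Minimax round complexity of delayed first-order methods for monotone variational inequalities. arXiv:2612.09460.

[6] I. Mitliagkas, C. Zhang, S. Hadjis, C. Ré. Asynchrony begets momentum, with an application to deep learning. Allerton, 2016.

[7] T. Chavdarova, M. Pagliardini, S. Stich, F. Fleuret, M. Jaggi. Taming GANs with Lookahead-minmax. ICLR, 2021.

[8] T. Pethick, W. Xie, V. Cevher. Stable nonconvex-nonconcave training via linear interpolation. NeurIPS, 2023.

[9] A. Sanyal, B. Sidahmed, R. Burkholz, T. Chavdarova. Frequency-based hyperparameter selection in games. arXiv:2601.18409.

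[10] T. Zheng, N. Loizou, P. You, E. Mallada. Dissipative gradient descent ascent method. IEEE Control Systems Letters, 2024.

[11] E. Ryu, K. Yuan, W. Yin. ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems. arXiv:1905.10899.

[12] C. Savcı. GARIP: A running-average moving reference for last-iterate self-play in two-player zero-sum games. arXiv:2606.22688.

[13] E. Gorbunov, N. Loizou, G. Gidel. Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity. AISTATS, 2022.

[14] E. Gorbunov, A. Taylor, G. Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. NeurIPS, 2022.

[15] N. Golowich, S. Pattathil, C. Daskalakis. Tight last-iterate convergence rates for no-regret learning in multi-player games. NeurIPS, 2020.

[16] T. Yoon, E. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm. ICML, 2021.

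[17] W. R. Mann. Mean value methods in iteration. Proc. AMS, 1953.

[18] Ph. Clément, J. Nohel. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. SIAM J. Math. Anal., 1981.

[19] D. Matignon. Stability results for fractional differential equations with applications to control processing. CESA, 1996.

[20] V. Vergara, R. Zacher. Optimal decay estimates for time-fractional and other nonlocal subdiffusion equations via energy methods. SIAM J. Math. Anal., 2015.

[21] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[22] J. Nash. Continuity of solutions of parabolic and elliptic equations. Amer. J. Math., 1958.

# Supplementary Material

## A Proof of the Upper Bound

### A.1 Additional Notation

Assumption 2 holds throughout. Call a profile **dispersed** in either of two cases:

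- **(F)** $\mathbb ES<\infty$ and $\operatorname{Var}S>(\mathbb ES)^2$.
- **(P)** $p_s\propto s^{-\lambda}$ with $1<\lambda\le2$.

We prove (3) for all dispersed profiles. For power laws, comparing sums with integrals gives the following orders for large arguments.

| | $\kappa_1(h)$ | $\kappa_2(h)$ | $h_T$ |
|---|---|---|---|
| $1<\lambda<2$ | $h^{1-\lambda}$ | $h^{1-\lambda}$ | $T$ |
| $\lambda=2$ | $\log h/h$ | $1/h$ | $T/\log T$ |
| $2<\lambda<3$ | $1/h$ | $h^{1-\lambda}$ | $T^{1/(\lambda-1)}$ |
| $\lambda=3$ | $1/h$ | $\log h/h^2$ | $\sqrt{T\log T}$ |
| $\lambda>3$ | $1/h$ | $1/h^2$ | $\sqrt T$ |

These give the values of $R_T$ listed in Theorem 2.

Constants $c,C>0$ depend only on $p$ and may change from line to line. Translate so that $w^*=0$. Set $\varepsilon=\eta L$, and in this section assume $\varepsilon\le1/2$.

Sequences vanish at negative times, and $\Delta x_t=x_t-x_{t-1}$. Put

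$$g_t=\eta V(w_t),\quad u_t=\Delta v_t,\quad \bar p_t=\Pr(S>t),\quad B_T=\max\{D,|v_0|,\dots,|v_T|\},$$

with $B_{-1}=D$. Then $|w_t|\le B_{t-1}$ and $|g_t|\le\varepsilon|w_t|$. Since $\Delta w=u+\Delta g$ and $|\Delta g_t|\le\varepsilon|\Delta w_t|$,

$$|\Delta w_t|\le2|u_t|,\qquad|\Delta g_t|\le2\varepsilon|u_t|.\tag{4}$$

Let $Ax=x-p*x$, where $*$ is convolution. Recursion (1) says $(p*v)_t=P_tw_t$, so

$$(Av)_t+g_t=\bar p_tw_t\qquad(t\ge0).\tag{5}$$

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $\ell^2(\mathbb Z;\mathbb R^d)$, and $\int$ for the normalized integral over $[-\pi,\pi]$. Let $\phi(z)=\sum_sp_sz^s$ and $\Psi(\omega)=\mathbb E(1-\cos\omega S)$. For finitely supported $x$, define the energy

$$\mathcal E(x)=\langle Ax,x\rangle=\frac12\sum_{t\in\mathbb Z}\sum_{s\ge1}p_s|x_t-x_{t-s}|^2=\int\Psi|\hat x|^2 .$$

Suppose $x$ vanishes after time $T$. Keeping only the terms with $s=1$, or only those with $t>T$, gives

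$$\|\Delta x\|^2\le\frac2{p_1}\mathcal E(x),\qquad\sum_{k\ge0}\bar p_k|x_{T-k}|^2\le2\mathcal E(x).\tag{6}$$

### A.2 Key Lemmas and Proofs

**Lemma 1.** *For $h\ge1$ and $j=1,2$:*

1. *$\sum_{s\le h}(s/h)^jp_s\ge c\kappa_j(h)$, and $\kappa_j(2h)\le(1-c)\kappa_j(h)$.*
2. *$\Psi(\omega)\ge c\kappa_2(h)$ for $1/h\le|\omega|\le\pi$.*
3. *A lineage visits $[h,2h)$ at most $C/\kappa_1(h)$ times in expectation. Moreover $\mathbb EN_t\le C/\kappa_1(h)$ for all $t\le h$.*

*Proof.* (1) For large $n=\lfloor h\rfloor$, Assumption 2 gives

$$\bar p_n\le p_n\sum_{s>n}(n/s)^\alpha\le Cnp_n\le C\sum_{n/2<s\le n}(s/h)^jp_s .$$

This proves the first claim for large $h$. For bounded $h$, use $p_1>0$. The second claim follows from $\kappa_j(h)-\kappa_j(2h)\ge\frac12\sum_{s\le h}(s/h)^jp_s$.

(2) For $|\omega|\le1$, part 1 gives

$$\Psi(\omega)\ge c\sum_{s\le1/|\omega|}\omega^2s^2p_s\ge c\kappa_2(1/|\omega|)\ge c\kappa_2(h).$$

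For $|\omega|>1$, use $\Psi\ge p_1(1-\cos1)$.

(3) By part 1, a jump from any $t\ge h$ has mean at least $ch\kappa_1(h)$. The jumps made from $[h,2h)$ have total length below $2h$. This bounds the expected number of visits. Now sum over dyadic blocks, using that $1/\kappa_1$ grows geometrically along them. ∎

The next lemma is where the threshold enters.

**Lemma 2.** *For a dispersed profile there are $\delta,K>0$ such that all finitely supported $x,a$ satisfy*

$$\delta\big(\mathcal E(x)+\|a\|^2\big)\le-\langle a,x+a\rangle+K\|\Delta a\|^2+\langle Ax+a,\,x+2a\rangle.\tag{7}$$

*Proof.* Let $Q(\omega)=|1-\phi(e^{i\omega})|^2/\Psi(\omega)$. Since $|\phi|\le1$, we have $Q\le2$. We claim that $\limsup_{\omega\to0}Q<1$.

In case (F), $|1-\phi(e^{i\omega})|\le|\omega|\,\mathbb ES$. Fatou's lemma gives

$$\liminf_{\omega\to0}\Psi(\omega)/\omega^2\ge\mathbb ES^2/2>(\mathbb ES)^2 .$$

In case (P), put $h=1/|\omega|$. Then $|1-\phi(e^{i\omega})|\le2\kappa_1(h)$, so $Q\le C\kappa_1(h)^2/\kappa_2(h)\to0$.

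Hence there are $\delta\in(0,1)$ and $K>0$ with $Q/(1-\delta)\le1-\delta+K|1-e^{i\omega}|^2$ for all $\omega\neq0$. Parseval's identity and Young's inequality give

$$2|\langle Ax,a\rangle|\le(1-\delta)\mathcal E(x)+\int\frac{Q|\hat a|^2}{1-\delta}\le(1-\delta)\big(\mathcal E(x)+\|a\|^2\big)+K\|\Delta a\|^2 .$$

The right side of (7) equals $\mathcal E(x)+\|a\|^2+2\langle Ax,a\rangle+K\|\Delta a\|^2$, so (7) follows. ∎

We now apply (7) to the increments of the trajectory. Fix $T$. Let $\chi_t$ be $0$ for $t\le T/4$, rise linearly to $1$ at $T/2$, stay $1$ through $T$, and be $0$ afterwards. Put

$$Y^2=\sum_{T/8<t\le T}|u_t|^2+B_T^2/T .$$

**Lemma 3.** *For a dispersed profile, all small enough $\varepsilon$ and all $T\ge C$, we have $\mathcal E(\chi u)\le C\kappa_1(T)Y^2$.*

*Proof.* Write $\kappa=\kappa_1(T)$, so $\kappa\ge1/T$. Apply (7) with $x=\chi u$ and $a=\chi\Delta g$. By (4), both have norm at most $Y$.

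*The last term of (7).* Only times $T/4<t\le T$ contribute. At those times, taking differences in (5) gives

$$(Ax+a)_t=\chi_t\big(\bar p_{t-1}\Delta w_t-p_tw_t\big)+\sum_{s\ge1}p_s(\chi_t-\chi_{t-s})u_{t-s}.\tag{8}$$

Markov's inequality gives $\bar p_{t-1}\le4\kappa$ and $\Pr(S\ge T/16)\le16\kappa$. Since $p$ is eventually nonincreasing, $p_s\le C\kappa/T$ for $s\ge T/8$. We bound three pieces of (8) in $\ell^2$ over these times.

- The term outside the sum has norm at most $C\kappa Y$, by (4).
- In the terms with $t-s>T/8$, use $|\chi_t-\chi_{t-s}|\le4s/T$. Young's convolution inequality bounds their norm by $(4Y/T)\sum_{s\le T}sp_s\le4\kappa Y$.
- The remaining terms sum to $\chi_t\sum_{i=0}^np_{t-i}u_i$, where $n=\lfloor T/8\rfloor$. Summation by parts bounds this by $2p_{t-n}B_T\le C\kappa B_T/T$ for each $t$. Its norm is therefore at most $C\kappa Y$.

So the last term of (7) is at most $C\kappa Y^2$.

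*The first two terms of (7).* Define auxiliary points and errors by

$$y_t=w_t-2K\Delta g_t,\qquad e_t=\eta V(y_t)-g_t .$$

The Lipschitz bound gives $|e_t|\le2K\varepsilon|\Delta g_t|$. Apply monotonicity to $y_t,y_{t-1}$, multiply by $\chi_t^2$ and sum:

$$\langle a+\chi\Delta e,\ \chi\Delta y\rangle\ge0.\tag{9}$$

Let $J$ set a sequence to zero after time $T$. For $t\le T$ and any sequence $b$,

$$\chi_t\Delta b_t=\Delta(\chi b)_t-(\chi_t-\chi_{t-1})b_{t-1}.$$

If $|b_t|\le C|u_t|$, this shows $\|\chi\Delta b-J\Delta(\chi b)\|\le CY/T$. Apply it to $b=e$ and $b=\Delta g$. Up to errors of norm $CY/T$, we may replace $\chi\Delta e$ by $J\Delta(\chi e)$, and $\chi\Delta y$ by

$$q=x+a-2KJ\Delta a .$$

All these sequences have norm at most $CY$. Both $a$ and $q$ vanish after $T$, and $2\langle a,\Delta a\rangle=\|\Delta a\|^2$. Thus (9) gives

$$-\langle a,x+a\rangle+K\|\Delta a\|^2\le\langle\Delta(\chi e),q\rangle+CY^2/T .$$

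Summation by parts on $\mathbb Z$ and (6) give

$$|\langle\Delta(\chi e),q\rangle|\le\|\chi e\|\,\|\Delta q\|\le2K\varepsilon\|a\|\big(\|\Delta x\|+C\|a\|\big)\le C\varepsilon\big(\mathcal E(x)+\|a\|^2\big).$$

For $C\varepsilon\le\delta/2$, this is absorbed by the left side of (7). ∎

**Lemma 4.** *For a dispersed profile and all small enough $\varepsilon$, we have $|g_T|\le CR_TB_T$ for every $T\ge1$.*

*Proof.* For bounded $T$ the claim follows from $|g_T|\le B_T$ and $R_T\ge1/T$. Let $T$ be large, and keep $x=\chi u$.

*Interpolation.* Fix $1\le h\le T$. Summation by parts shows that the sum of $x$ over any interval has norm at most $4B_T$. The moving sum of $x$ over $\lceil h\rceil$ consecutive times therefore has squared $\ell^2$ norm at most $32TB_T^2$. Its Fourier multiplier has modulus at least $h/2$ on $|\omega|\le1/h$. Using Lemma 1(2) at the other frequencies, we get

$$\|x\|^2\le\frac{C\mathcal E(x)}{\kappa_2(h)}+\frac{CTB_T^2}{h^2}.$$

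Take $h=2^{-k}h_T$ for a fixed integer $k$. This is at least $1$ for large $T$. Lemmas 1(1) and 3 give

$$\|x\|^2\le C(1-c)^kY^2+C4^kTB_T^2/h_T^2,\tag{10}$$

with $c,C$ independent of $k$.

*Induction over scales.* Define

$$\beta_T=\frac{h_T^2}{TB_T^2}\sum_{T/2<t\le T}|u_t|^2 .$$

For $T/8\le T'\le T$ we have $\kappa_1(T')\le8\kappa_1(T)$, so $h_T\le Ch_{T'}$ by Lemma 1(1). Together with $h_T\le T$, this gives

$$Y^2\le C\frac{TB_T^2}{h_T^2}\big(1+\beta_T+\beta_{\lfloor T/2\rfloor}+\beta_{\lfloor T/4\rfloor}\big).$$

Fix $k$ large enough. Then (10) implies, for large $T$,

$$\beta_T\le\tfrac14\big(\beta_T+\beta_{\lfloor T/2\rfloor}+\beta_{\lfloor T/4\rfloor}\big)+C .$$

Since $\beta_T\le4T^2$ always, induction gives $\sup_T\beta_T\le C$. Lemma 3 now yields $\mathcal E(x)\le C\mu(T)B_T^2/h_T^2$.

*The last iterate.* By (1), $-P_Tg_T=\sum_{s\le T}p_s(v_T-v_{T-s})$. The terms with $s>T/2$ contribute at most $4\kappa_1(T)B_T\le4R_TB_T$. By Cauchy–Schwarz and (6), the other terms contribute at most

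$$\sum_{0\le k<T/2}\bar p_k|u_{T-k}|\le\sqrt{2\mu(T)\mathcal E(x)}\le CR_TB_T .$$

Finally, $P_T\ge p_1$. ∎

### A.3 Boundedness of the Iterates

By Lemma 4, the upper bound in (3) follows once we show $B_T\le CD$ for small $\varepsilon$.

**Case (F).** Apply (7) to the restrictions $x$ and $a$ of $v$ and $g$ to $[0,T]$.

- Monotonicity gives $\langle a,x+a\rangle=\sum_{t\le T}g_t\cdot w_t\ge0$.
- Since $V(0)=0$, the identity $a_t=\eta V(x_t+a_t)$ holds at every $t\in\mathbb Z$. As in (4), $\|\Delta a\|\le2\varepsilon\|\Delta x\|$. By (6), $K\|\Delta a\|^2\le\frac\delta2\mathcal E(x)$ for small $\varepsilon$.
- By (5), the last term of (7) is at most $2\sum_{t\le T}\bar p_t|w_t|^2$.

Also $|v_T|^2\le2\mathcal E(x)$, by (6). These bounds hold for every $T$, so

$$B_T^2\le D^2+C\sum_{t=0}^T\bar p_tB_{t-1}^2 .$$

Since $\sum_t\bar p_t=\mathbb ES<\infty$, the discrete Gronwall inequality gives $B_T\le CD$.

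**Case (P).** Monotonicity gives $|v_t|^2\le|w_t|^2+|g_t|^2$. Convexity gives $|w_t|^2\le\sum_{s\le t}(p_s/P_t)|v_{t-s}|^2$. Iterating along the lineage,

$$|v_T|^2\le D^2+\mathbb E\sum_{t\text{ visited}}|g_t|^2 .$$

For $1\le t\le T$, Lemma 4 gives $|g_t|\le\min(\varepsilon,CR_t)B_T$. By Lemma 1(3),

$$B_T^2\le D^2+B_T^2\Big(\varepsilon^2+C\sum_{j\ge0}\frac{\min(\varepsilon^2,R_{2^j}^2)}{\kappa_1(2^j)}\Big).$$

The ratio $R_{2^j}^2/\kappa_1(2^j)$ has order $2^{-j(\lambda-1)}$ for $\lambda<2$ and $j^32^{-j}$ for $\lambda=2$. It is summable, and $C$ does not depend on $\varepsilon$. By dominated convergence, the bracket is at most $1/2$ for small $\varepsilon$. Hence $B_T^2\le2D^2$. ∎

## B Proof of the Lower Bound

We use the game of Section 2.2 with $w_0=D$. It satisfies Assumption 1 when $0<\theta\le\varepsilon$. By (2),

$$w_T=D\,\mathbb E(1+i\theta)^{N_T},\qquad|V(w_T)|=\theta|w_T|/\eta .$$

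**Lemma 5.** *Under Assumption 2 alone, there is $c_0>0$ with the following property. If $h\ge1$, $T\kappa_2(h)\le\mu(h)/40$ and $\theta=c_0\kappa_1(h)$, then $|w_T|\ge D/2$.*

*Proof.* Generate the lineage from independent copies $S_1,S_2,\dots$ of $S$, discarding any draw that would take it below $0$. Let $n=\lfloor(T-h)_+/\mu(h)\rfloor$. Let $G$ be the event that

$$S_1,\dots,S_n\le h\quad\text{and}\quad\Big|\sum_{i\le n}\min(S_i,h)-n\mu(h)\Big|\le h .$$

A union bound and Chebyshev's inequality give $\Pr(G^c)\le2n\kappa_2(h)\le1/20$.

*Phase.* On $G$, none of the first $n$ draws is discarded, and after them the lineage lies in $[0,3h]$. Lemma 1(3) gives $\mathbb E[(N_T-n)1_G]\le C/\kappa_1(h)$. With $\vartheta=\arctan\theta$, it follows that

$$|\mathbb Ee^{i\vartheta N_T}-e^{i\vartheta n}|\le1/10+Cc_0 .$$

*Modulus.* Let $\nu=\max_{t\le T}\mathbb EN_t\le C/\kappa_1(T)$. The Markov property gives $\mathbb E\binom{N_T}k\le\nu^k$. We also have $\kappa_1(h)^2\le\kappa_1(T)$. This is clear for $T\le h$. For $T>h$ it follows from

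$$\kappa_1(h)^2\le\kappa_2(h)\le\mu(h)/T\le\kappa_1(T).$$

Hence

$$\mathbb E\big|(1+i\theta)^{N_T}-e^{i\vartheta N_T}\big|\le\mathbb E(1+\theta^2)^{N_T}-1\le\sum_{k\ge1}(Cc_0^2)^k .$$

For small $c_0$, the phase and modulus errors total at most $1/2$. ∎

A dispersed profile satisfies $\mu(T)\le C\mu(h_T)$. In case (F) this holds because $1\le\mu\le\mathbb ES$. In case (P) it follows from the table in Section A.1.

Take $h=2^kh_T$ with $k$ a large constant. By Lemma 1(1),

$$T\kappa_2(h)\le(1-c)^k\mu(T)\le\mu(h)/40,\qquad\kappa_1(h)\ge cR_T .$$

For large $T$ we also have $c_0\kappa_1(h)\le\varepsilon$. Lemma 5 then gives the lower bound in (3). This completes the proof of Theorem 1(a). ∎

## C Proof of Theorem 1(b)

Put $m=\mathbb ES$, $b=m^2-\mathbb ES^2/2>0$ and $\sigma=1+i\theta$. We show that the same game diverges for every sufficiently small $\theta>0$.

*An unstable root.* As $y\to0$ with $\operatorname{Re}y\ge0$,

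$$1/\phi(e^{-y})=1+my+by^2+o(|y|^2).$$

Let $y_0=i\theta/m+b\theta^2/m^3$. The circle $|y-y_0|=b\theta^2/(2m^3)$ lies in the open right half-plane. On it,

$$1/\phi(e^{-y})-\sigma=m(y-y_0)+o(\theta^2).$$

By Rouché's theorem there is $z$ with $|z|<1$ and $\sigma\phi(z)=1$. Moreover $z\to1$ as $\theta\to0$.

*The iterates excite this root.* By (5), as formal power series,

$$(1-\sigma\phi(\xi))\sum_tw_t\xi^t=\sum_t\bar p_tw_t\xi^t.\tag{11}$$

Factor $1-\sigma\phi(\xi)=\sigma(z-\xi)H_z(\xi)$, where

$$H_z(\xi)=\sum_{k\ge0}\xi^k\sum_{s>k}p_sz^{s-1-k}.$$

As $z\to1$, the coefficients of $H_z$ converge in $\ell^1$ to those of $H_1(\xi)=(1-\phi(\xi))/(1-\xi)$. This limit has no zero in the closed unit disc, because $p_1>0$ and $H_1(1)=m$.

Wiener's lemma states that an absolutely convergent power series without zeros in the closed disc has an absolutely convergent reciprocal. Inversion is continuous in that Banach algebra. So the coefficients of $1/H_z$ are bounded in $\ell^1$, uniformly for small $\theta$. The coefficients $\pi_t$ of $1/(1-\sigma\phi)$ therefore satisfy $\pi_0=1$ and $|\pi_t|\le C|z|^{-t}$.

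For $t\ge1$, equation (11) gives $P_tw_t=\sum_{k<t}\pi_{t-k}\bar p_kw_k$. Thus

$$|w_tz^t|\le C\sum_{k<t}\bar p_k|w_kz^k|,$$

and Gronwall's inequality gives $|w_tz^t|\le CD$. For fixed $t$, we have $w_tz^t\to D$ as $\theta\to0$. By dominated convergence, $\sum_t\bar p_tw_tz^t\to mD\ne0$.

If $\sum_tw_tz^t$ converged absolutely, (11) would force $\sum_t\bar p_tw_tz^t=0$. Hence $\limsup_t|w_t|^{1/t}\ge1/|z|>1$ for all small $\theta$. ∎

## D Proofs of Theorems 2 and 3

**Theorem 2.** The range $1<\lambda\le2$ is case (P). For $2<\lambda\le3$, the mean is finite and the variance is infinite, so case (F) applies. For $\lambda>3$, the Euler product gives

$$\log\frac{\mathbb ES^2}{(\mathbb ES)^2}=\log\frac{\zeta(\lambda)\zeta(\lambda-2)}{\zeta(\lambda-1)^2}=\sum_{r\text{ prime}}\sum_{k\ge1}\frac{(r^k-1)^2}{k\,r^{k\lambda}} .$$

This decreases strictly from $\infty$ to $0$, and it equals $\log2$ at $\lambda^*$. Theorem 1 and the table in Section A.1 give the claims. ∎

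**Theorem 3, sufficiency.** Let $p_s\propto1/(s^2\ell(s))$. Assumption 2 holds with $\alpha=2$. The mean is finite by hypothesis, and the variance is infinite because $\ell(s)\le s$. Since $h_T\le T$,

$$\frac{\mathbb ES}T\ge\kappa_1(T)=\kappa_2(h_T)\ge\frac c{h_T\ell(T)} .$$

Thus $R_T\le C\ell(T)/T$, and Theorem 1(a) applies.

**Theorem 3, necessity.** Suppose $\mathrm{Res}_T=O(\ell(T)/T)$. Constants may now also depend on this bound and on $\eta,D$. For large $j$, put

$$h=2^j,\qquad T=\Big\lfloor\frac{\mu(h)}{40\kappa_2(h)}\Big\rfloor .$$

Since $\mu(h)/h^2\le\kappa_2(h)\le\mu(h)/h$, we have $\lfloor h/40\rfloor\le T\le4^j$. For large $j$ we also have $c_0\kappa_1(h)\le\eta L$, so Lemma 5 gives

$$\ell(4^j)\ge\ell(T)\ge cT\kappa_1(h)\ge\frac{c\,\mu(h)^2}{h\kappa_2(h)} .$$

By Lemma 1(1) and the monotonicity of $\mu$,

$$\sum_{j\text{ large}}\frac1{\ell(4^j)}\le C\sum_j\frac1{2^j\mu(2^j)^2}\sum_{s\le2^j}s^2p_s\le C\sum_s\frac{sp_s}{\mu(s)^2}.$$

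Let $m_s=\sum_{k\le s}kp_k$, so that $m_s\le\mu(s)$. For $s\ge2$, the last summand is at most $1/m_{s-1}-1/m_s$, so the series converges. Cauchy condensation gives $\sum_T1/(T\ell(T))<\infty$. ∎
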